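# The Critical Batch Size of Sequential Sample Average Majorization–Minimization for Median Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `SAM2` algorithm of Fort, Forbes and Nguyen fits a least absolute deviation regression to a data stream without step sizes, by computing one weighted median per coordinate on each mini-batch. Its convergence theory requires a compact parameter set and growing batches. We determine how large a constant batch must be for the unconstrained algorithm to be stable. For Gaussian covariates the answer is three. Three samples per iteration suffice in every dimension and for every nonsingular covariance matrix, even under Cauchy noise, whereas one or two samples lead to exponential divergence in high dimension. This conclusion is fragile. Among designs whose density is within a factor $1\pm\eta$ of a Gaussian one, for any small fixed $\eta>0$, the worst-case critical batch size has the exact order of the condition number. The lower bound is attained with three covariates and noiseless responses, where the iterates tend to infinity almost surely from every initial value other than the solution.

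## 1 Introduction

Fitting a linear model under heavy-tailed noise commonly leads to the least absolute deviation (LAD) problem

$$\operatorname{argmin}_{\theta\in\mathbb R^\ell}\ \mathbb E\left[|Y-\langle\theta,\overline W\rangle|-|Y|\right],\tag{1}$$

where $Y$ is a response and $\overline W$ is a vector of covariates. For streaming data, Fort et al. (2024) solve (1) by *Sequential Sample Average Majorization–Minimization* (`SAM2`). Each iteration draws a fresh mini-batch, majorizes its loss by a sum of $\ell$ univariate functions, and minimizes this sum exactly. The batch size is the only tuning parameter.

Their convergence theorem confines the iterates to a compact set and lets the batch size tend to infinity. Their explicit LAD update, however, is unconstrained, and their experiments with a constant batch size $N$ show a phenomenon that the theorem does not address. With eleven parameters and Gaussian covariates, the iterates explode for $N=1$, make very large errors for $N=2$, and remain noisy for $N=5$ and $N=10$ (Fort et al., 2024, Figure 4). Yet no iteration increases the convex loss of its own batch. We therefore ask: *how many samples per iteration does `SAM2` need in order not to blow up?*

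**Stability of stochastic MM algorithms** Stochastic majorization–minimization (MM) schemes usually average their surrogates with vanishing weights (Mairal, 2013; Lyu, 2024). Boundedness of the iterates is typically enforced or assumed, as in the recent analysis of Tran et al. (2026). Asi & Duchi (2019) prove stability without projection for model-based methods, using a proximal term and decreasing step sizes. Constant-batch `SAM2` has none of these stabilizing devices.

**Algorithms for quantile losses** Shen et al. (2024) analyze online subgradient descent for quantile regression with well-conditioned Gaussian covariates. Their step sizes are tuned to the current error and to the noise. Naik & Kundu (2026) study coordinatewise LAD minimization on a fixed data set, where monotonicity gives stability. Cai et al. (2025) find the sharp subsample size for a quantile-based Kaczmarz method, a different algorithm whose failures are caused by corrupted responses. We know of no earlier stability or divergence theorem for unconstrained `SAM2` applied to (1).

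**Current work and contributions** Let $\kappa$ be the trace of the normalized second moment matrix of $\overline W$, divided by its least eigenvalue. We prove two pairs of matching results.

- For Gaussian covariates, with or without an intercept, every $N\ge3$ is stable, whatever $\ell$ and $\kappa$ are (Theorem 1). For $N\le2$, the iterates diverge almost surely in high dimension (Theorem 3).
- For a class of designs containing all centered log-concave laws, every $N\ge C\kappa$ is stable (Theorem 4). There are designs arbitrarily close to Gaussian for which a batch size of order $\kappa$ gives almost-sure divergence (Theorem 5).

Section 2 describes the algorithm. Sections 3 and 4 treat Gaussian and non-Gaussian covariates, respectively. All proofs are in Section 5.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ is the $p$-norm of a vector, and $\|\cdot\|_{L^p}$ is that of a random variable. The positive constants $c,C$ may change from line to line. They are universal, except that they may depend on $K$ in statements involving $K$. A superscript $+$ denotes the value after one iteration.

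## 2 The SAM2 algorithm for LAD regression

Throughout, $\ell\ge2$ and the following holds.

**A1.** (a) The pairs $(\overline W^{t,i},Y^{t,i})$, $t\ge1$, $1\le i\le N$, are i.i.d. copies of $(\overline W,Y)$, where $Y=\langle\theta^\star,\overline W\rangle+\epsilon$ and $\epsilon$ is independent of $\overline W$.

(b) The matrix $R:=\mathbb E[\overline W\,\overline W^\top]$ has unit diagonal and least eigenvalue $\lambda>0$.

Set $\kappa:=\ell/\lambda$. The majorizer used by Fort et al. (2024, Proposition 10), of a type due to De Pierro (1995), is

$$|Y-\langle\theta,\overline W\rangle|\le\frac1\ell\sum_{j=1}^\ell\left|Y-\langle\tau,\overline W\rangle-\ell\,\overline W_j(\theta_j-\tau_j)\right|.$$

For $r,w\in\mathbb R^N$ with $w\neq0$, let $\mathsf m(r,w)$ be the midpoint of the interval $\operatorname{argmin}_u\sum_i|r_i-uw_i|$. It is a median of the ratios $r_i/w_i$ with weights $|w_i|$.

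> **Algorithm 1** `SAM2` with constant batch size $N$
>
> **Require:** an initial value $\theta^0\in\mathbb R^\ell$. For $t=0,1,\dots$:
> 1. Set $r:=\big(Y^{t+1,i}-\langle\theta^t,\overline W^{t+1,i}\rangle\big)_{i\le N}$ and $w_j:=\big(\overline W_j^{t+1,i}\big)_{i\le N}$.
> 2. For each $j$, compute $m_j:=\mathsf m(r,w_j)$ and set $\theta_j^{t+1}:=\theta_j^t+m_j/\ell$.

The algorithm is equivariant under rescaling of the covariates, so the unit diagonal in A1 is only a normalization. We write $e^t:=\theta^t-\theta^\star$ and $\bar\epsilon_t:=\max_i|\epsilon^{t,i}|$, and we let $\mathcal E$ be the $\sigma$-field generated by all the noise variables.

The **critical batch size** $N_\star$ of the law of $\overline W$ is the least $n$ with the following property: when $\epsilon=0$, we have $\theta^t\to\theta^\star$ almost surely, for every $N\ge n$ and every $\theta^0$. Our upper bounds will also cover noisy responses.

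## 3 Stability analysis under Gaussian covariates

**A2.** Either $\overline W=W$ or $\overline W=(1,W)$, where $W$ is a centered Gaussian vector.

We call the coefficients of $W$ the slopes.

**Theorem 1.** *Assume A1, A2 and $N\ge3$. There are universal constants $c,C$ such that, with $\rho:=1-c/\kappa$,*

$$\mathbb E\left[\|e^t\|^2\mid\mathcal E\right]\le C\rho^t\|e^0\|^2+\frac C\ell\sum_{k=1}^t\rho^{t-k}\,\bar\epsilon_k^2,\qquad t\ge0.\tag{2}$$

No moment or symmetry condition is placed on the noise. When $\epsilon=0$, the proof also gives $\mathbb E[e^t]=(I-R/\ell)^te^0$ for all $N\ge3$. Larger batches can therefore improve the rate $\rho$ only through the constant $c$.

**Corollary 2.** *Assume A1, A2 and $N\geq3$.*

*i) If $\epsilon=0$, then $\theta^t\to\theta^\star$ almost surely, at a geometric rate.*

*ii) If $\mathbb E\log(1+|\epsilon|)<\infty$, then $\{\theta^t,t\ge0\}$ is bounded in probability. If $\mathbb E|\epsilon|^p<\infty$ for some $p\in(0,2]$, then $\sup_t\mathbb E\|e^t\|^p<\infty$.*

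*iii) If $\mathbb E[\epsilon^2]<\infty$, the slopes of the Polyak average $T^{-1}\sum_{t<T}\theta^t$ have mean squared error $O(1/T)$.*

Item ii covers the Cauchy model simulated by Fort et al. (2024). The next result shows that three cannot be lowered.

**Theorem 3.** *Assume A1, A2 and $N\in\{1,2\}$, and let the spectrum of $R$ lie in $[1/K,K]$. If $\ell\ge\ell_0(K)$, then for every noise distribution and Lebesgue-almost every $\theta^0$,*

$$\liminf_{t\to\infty}\frac1t\log\|e^t\|\ge c\,\frac{\log\ell}\ell\qquad\text{almost surely.}$$

*When $\epsilon=0$, this holds for every $\theta^0\ne\theta^\star$.*

**Remark.** Let $v_N:=\mathbb E[\mathsf m(\zeta,w)^2]$ for independent standard Gaussian vectors $\zeta,w\in\mathbb R^N$. Without noise or intercept, and for $N\geq3$, the computation of Section 5.2 gives

$$\mathbb E\|e^+\|^2=\|e\|^2-\frac{2-v_N}{\ell}\,e^\top Re+\frac{1-v_N}{\ell^2}\,\|Re\|^2.$$

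The leading drift and variance terms are multiples of the same quadratic form. This is why the criterion $v_N<2$ involves neither $\ell$ nor $R$. We have $v_1=v_2=\infty$, while $v_3\le9/5$ by Lemma 8.

## 4 Stability analysis beyond Gaussian covariates

### 4.1 A batch size of order $\kappa$ is sufficient

**A3.** Every orthogonal projection of $Z:=R^{-1/2}\overline W$ onto a plane has a density $p$ satisfying

$$K^{-1}1_{\|z\|\le1/K}\le p(z)\le Ke^{-\|z\|/K}.\tag{3}$$

A3 holds with a universal $K$ when the density of $\overline W$ lies between $1/2$ and $3/2$ times that of $\mathcal N(0,R)$. It also holds with a universal $K$ for all centered log-concave laws (Lovász & Vempala, 2007; Klivans et al., 2009).

**Theorem 4.** *Assume A1 and A3. There are $c,C$, depending only on $K$, such that for $N\ge C\kappa$ and $\rho:=1-c/\kappa$,*

$$\mathbb E\left[\|R^{1/2}e^t\|\mid\mathcal E\right]\le C\rho^t\|R^{1/2}e^0\|+C\sum_{k=1}^t\rho^{t-k}\,\bar\epsilon_k,\qquad t\ge0.$$

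### 4.2 A batch size of order $\kappa$ is necessary

In view of Theorem 1, one might expect the factor $\kappa$ to be an artifact of the proof. The following design shows that it is not.

Let $\phi$ be the standard Gaussian density on $\mathbb R^3$, and set $\chi(u):=\cos(3\arg u)$ for $u\in\mathbb R^2$. Let $Z=(U,V)\in\mathbb R^2\times\mathbb R$ have density

$$\phi(u,v)\left(1+\eta\operatorname{sgn}(v)\chi(u)\right).\tag{4}$$

Both $U$ and $V$ are standard Gaussian, and they are uncorrelated because $\mathbb E[U\chi(U)]=0$. Let $n_j\in\mathbb R^2$ be the unit vector with argument $2\pi j/3$, and set

$$\sigma:=\sqrt{\frac\pi{2N}},\qquad\delta:=\eta^2\sigma,\qquad a_j:=\left(\sqrt{1-\delta^2}\,n_j,\ \delta\right),\qquad\overline W_j:=\langle a_j,Z\rangle,\quad j=1,2,3.\tag{5}$$

The density of $\overline W$ is within a factor $1\pm\eta$ of that of $\mathcal N(0,R)$. Since $\sum_ja_ja_j^\top=\operatorname{diag}\left(\tfrac32(1-\delta^2)I_2,\,3\delta^2\right)$, for small $\delta$ we have $\kappa=\delta^{-2}$, that is, $N=\pi\eta^4\kappa/2$.

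**Theorem 5.** *There exists $\eta_0>0$ such that, for $\eta\in(0,\eta_0]$ and $N\ge N_0(\eta)$, the following holds for the design (4)–(5) with $\epsilon=0$. For every $\theta^0\ne\theta^\star$,*

$$\liminf_{t\to\infty}\frac1t\log\|e^t\|\ge\frac{c\,\eta^3}N\qquad\text{almost surely.}$$

For the Gaussian design with the same covariance matrix, three samples per iteration give convergence. The four theorems combine as follows.

**Corollary 6.** *i) The maximum of $N_\star$ over all designs satisfying A1 and A2 is $3$.*

*ii) Fix $\eta\in(0,1/2]$. Consider all designs with $\kappa\le\bar\kappa$ whose density is within a factor $1\pm\eta$ of that of $\mathcal N(0,R)$. For $\bar\kappa$ large enough, the maximum of $N_\star$ over these designs lies between $c\eta^4\bar\kappa$ and $C\bar\kappa$.*

**Remark.** Informally, the loss in Theorem 5 has a narrow valley whose floor has slope of order $\kappa^{-1/2}$. Sampling noise shakes the iterates across the valley with amplitude $N^{-1/2}$. Because the walls are asymmetric, the three coordinate steps convert this shaking into an uphill drift of order $\eta N^{-1/2}$. The drift wins when $N$ is small compared with $\eta^2\kappa$.

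Several ingredients have precedents. Knight (1998) obtains non-Gaussian limits for LAD estimators when the error density jumps at the median, and we use his type of argument. Zhang et al. (2024) find a bias of the order of the fluctuations in nonsmooth stochastic approximation. Blanc et al. (2020) describe noise-induced motion along a valley of minimizers. Studying the logarithm of the norm through the angular process goes back to Khasminskii (1967).

## 5 Proofs and Technical results

### 5.1 Technical results on the weighted median

The definition of $\mathsf m$ and convexity give three properties.

- **(M1)** $\mathsf m(br+\beta w,w)=b\,\mathsf m(r,w)+\beta$ for all real $b,\beta$, and $\mathsf m(r,-w)=-\mathsf m(r,w)$.
- **(M2)** $|\mathsf m(r,w)|\le2\|r\|_1/\|w\|_1$.
- **(M3)** The function $u\mapsto\sum_iw_i\operatorname{sgn}(uw_i-r_i)$ is nondecreasing. It is nonpositive for $u<\mathsf m(r,w)$ and nonnegative for $u>\mathsf m(r,w)$.

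In this subsection, $w$ and $\zeta$ are independent standard Gaussian vectors in $\mathbb R^N$.

**Lemma 7.** *There exists $v\in[1,2)$ such that, for $N\in\{3,4\}$ and all $r\in\mathbb R^N$, $\ \mathbb E[\mathsf m(r,w)^2]\le v\|r\|^2/N$.*

*Proof.* Condition on the weights $|w_i|$, and relabel the indices so that these are $\omega_1>\dots>\omega_N$. Almost surely, no signed sum of the weights vanishes. The ratios $r_i/w_i$ have the law of $\varepsilon_ix_i$, where $x_i:=|r_i|/\omega_i$ and the $\varepsilon_i$ are independent uniform signs.

For an index set $S$, let $\psi(S)$ be twice the probability that $\{i\in S:\varepsilon_i=1\}$ carries more than half of the total weight. Then $\psi$ is nondecreasing, $\psi\le1$, and

$$\mathbb P(|\mathsf m|>u)=\psi(\{i:x_i>u\}),\qquad u>0.$$

Set $L:=\sum_{i\ge3}\varepsilon_i\omega_i$ and $p:=\mathbb P(L>\omega_1-\omega_2)$. Since $|L|<\omega_1+\omega_2$,

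$$\psi(\{1,2\}^c)=0,\qquad\psi(\{1\}^c)=p,\qquad\psi(\{2\}^c)=\mathbb P(L>\omega_2-\omega_1)=1-p.$$

Hence $\psi(S)\le(1-p)1_{1\in S}+p1_{2\in S}$, and the conditional second moment of $\mathsf m$ is at most $(1-p)x_1^2+px_2^2$.

The relabeling is a uniform permutation independent of $\omega$. The radius $\|\omega\|$ is independent of $\omega/\|\omega\|$, and $\mathbb E\|\omega\|^{-2}=1/(N-2)$. Therefore

$$\mathbb E[\mathsf m^2]\le\frac{\|r\|^2}N\cdot\frac{\mathbb E[J]}{N-2},\qquad J:=\|\omega\|^2\left(\frac{1-p}{\omega_1^2}+\frac p{\omega_2^2}\right).$$

*First case: $N=3$.* The pair $(s,u):=(\omega_2,\omega_3)/\omega_1$ has density $\frac{12}\pi(1+s^2+u^2)^{-3/2}$ on $\{0<u<s<1\}$, and $p=\frac121_{s+u>1}$. Thus

$$\mathbb E[J]=\frac{12}\pi\iint_{0<u<s<1}\frac{1+\frac12(s^{-2}-1)1_{s+u>1}}{\sqrt{1+s^2+u^2}}\,du\,ds.$$

By convexity, $(1+y)^{-1/2}\le1-y/5$ on $[0,2]$. Moreover, $s^2+u^2\ge1/2$ when $s+u>1$, and $\int_{1/2}^1(s^{-2}-1)(2s-1)\,ds=2\log2-\frac54$. It follows that

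$$\mathbb E[J]\le\frac{12}\pi\left(\frac{13}{30}+\frac9{20}\Big(2\log2-\frac54\Big)\right)<1.9.$$

*Second case: $N=4$.* Normalize so that $\omega_2=1$, and write $\omega_1=1+u$.

- If $u<\omega_3-\omega_4$, then $p=1/2$ and $\omega_4\le1-u$. Hence $J\le(2+u^2)(1+(1+u)^{-2})\le4$, the last inequality being equivalent to $2u^3+u^4\le4u$.
- If $\omega_3-\omega_4<u<\omega_3+\omega_4$, then $p=1/4$ and $1\le\omega_1\le3$. Hence $J\le(\omega_1^2+3)^2/(4\omega_1^2)\le4$.
- If $u>\omega_3+\omega_4$, then $p=0$ and $J\le2$.

The last event has positive probability, so $\mathbb E[J]/2<2$. □

**Lemma 8.** *For $N\ge3$, $\mu\in\mathbb R^N$ and $s\ge0$,*

$$\mathbb E\left[\mathsf m(\mu+s\zeta,w)^2\right]\le\frac{3N}{N^2-4}\left(s+\sqrt{2N+2}\,\|\mu\|_\infty\right)^2.$$

*Proof.* Fix $u>0$ and set $\tau:=\sqrt{s^2+u^2}$. The vectors $X:=(s\zeta-uw)/\tau$ and $X':=(u\zeta+sw)/\tau$ are independent and standard Gaussian, and $\tau w=sX'-uX$. Set $\varsigma_i:=\operatorname{sgn}(\mu_i+\tau X_i)$. By (M3), $\mathsf m>u$ implies

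$$s\sqrt N\,G\ge u\sum_i\varsigma_iX_i,\qquad G:=N^{-1/2}\sum_i\varsigma_iX_i'.$$

The variable $G$ is standard Gaussian and independent of $X$.

We have $\varsigma_iX_i=|X_i|$ unless $\mu_iX_i<0$ and $\tau|X_i|\le|\mu_i|$. Let $B$ count the indices at which $X_i$ and $\mu_i$ have opposite signs, treating $\mu_i=0$ as positive. Since $u\le\tau$,

$$u\sum_i\varsigma_iX_i\ge u\|X\|_1-2\|\mu\|_\infty B.$$

Consequently,

$$\mathbb P(\mathsf m>u)\le\mathbb P\left(\frac{s\sqrt NG+2\|\mu\|_\infty B}{\|X\|_1}\ge u\right).$$

Here $G$, $B\sim\operatorname{Bin}(N,1/2)$ and $\|X\|_1$ are independent, and their laws do not depend on $u$. The law of $\mathsf m$ is symmetric by (M1). Integrating in $u$ and applying Minkowski's inequality yields

$$\mathbb E[\mathsf m^2]\le2\,\mathbb E\|X\|_1^{-2}\left(s\sqrt{N/2}+\|\mu\|_\infty\sqrt{N^2+N}\right)^2.$$

Finally, Hölder's inequality gives $\|X\|^6\le\|X\|_1^2\|X\|_4^4$. By independence of the radius and the direction of $X$,

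$$\mathbb E\|X\|_1^{-2}\le\mathbb E\|X\|^{-2}\;\mathbb E\left[\|X\|_4^4/\|X\|^4\right]=\frac1{N-2}\cdot\frac3{N+2}.\qquad\square$$

For $N\ge5$, the bound of Lemma 8 is at most $\big(\sqrt{5/7}\,s+\sqrt{60/7}\,\|\mu\|_\infty\big)^2$. The Cauchy–Schwarz inequality for $N\geq 5$, and Lemma 7 for $N\in\{3,4\}$, therefore give

$$\mathbb E\left[\mathsf m(\mu+s\zeta,w)^2\right]\le as^2+b\|\mu\|_\infty^2,\qquad(a,b):=\begin{cases}(v,v),&N\in\{3,4\},\\(3/2,\,180/11),&N\ge5.\end{cases}\tag{6}$$

We also need the variance $\nu_N$ of the sample median $\mathsf m(\zeta,\mathbf 1)$. It is nonincreasing along odd $N$, because $\mathbb P(\operatorname{Bin}(N,q)>N/2)$ is nonincreasing along odd $N$ for $q<1/2$. For even $N$, the median is the average of the leave-one-out medians, so $\nu_N\le\nu_{N-1}$. Since $\nu_1=1$ and $\nu_5=0.2868\ldots$ (Godwin, 1949),

$$\nu_N\le1\ \text{ for all }N,\qquad\nu_N\le0.29\ \text{ for }N\ge5.\tag{7}$$

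### 5.2 Proofs of Theorem 1 and Corollary 2

Condition on $\mathcal E$ and on the current error $e$, and let $\boldsymbol\epsilon\in\mathbb R^N$ be the noise of the next batch, with $\bar\epsilon:=\|\boldsymbol\epsilon\|_\infty$. Suppose first that there is an intercept. Write $e=(e_0,e')$, let $R'$ be the covariance matrix of $W$, and set $s^2:=e'^\top R'e'$ and $\beta:=R'e'$.

**Step 1: the slopes.** The variable $\langle e',W\rangle-\beta_jW_j$ is Gaussian, is independent of $W_j$, and has variance $s_j^2:=s^2-\beta_j^2$. By (M1),

$$m_j=-\beta_j+\mathsf m(\boldsymbol\epsilon-e_0\mathbf 1+s_j\zeta,\,w_j),\tag{8}$$

where $\zeta$ is standard Gaussian and independent of $w_j$. The last term is symmetric, so $\mathbb E[m_j]=-\beta_j$. Since $a\ge1$, (6) gives $\mathbb E[m_j^2]\le as^2+b(|e_0|+\bar\epsilon)^2$. Summing over the $\ell-1$ slopes,

$$\mathbb E\|e'^+\|^2\le\|e'\|^2-\frac{2s^2}\ell+\frac{\ell-1}{\ell^2}\left(as^2+b(|e_0|+\bar\epsilon)^2\right).$$

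**Step 2: the intercept.** The sample median is 1-Lipschitz for $\|\cdot\|_\infty$. Hence $m_0$ differs by at most $\bar\epsilon$ from a variable with mean $-e_0$ and variance $\nu_Ns^2$, and

$$\mathbb E[(e_0^+)^2]\le(1-1/\ell)^2e_0^2+\frac{\nu_Ns^2}{\ell^2}+\frac C\ell\,\bar\epsilon\,(s+|e_0|+\bar\epsilon).$$

**Step 3: a Lyapunov function.** Set $\mathsf V(e):=\|e'\|^2+\gamma e_0^2$. Then

$$\ell\left(\mathbb E\mathsf V(e^+)-\mathsf V(e)\right)\le-A_1s^2-A_2e_0^2+C\bar\epsilon\,(s+|e_0|+\bar\epsilon),$$

where

$$A_1:=2-a(1-1/\ell)-\gamma\nu_N/\ell,\qquad A_2:=\gamma(2-1/\ell)-b(1-1/\ell).$$

For $N\in\{3,4\}$, take $\gamma=1$; then (7) gives $A_1,A_2\ge2-v$. For $N\ge5$, take $\gamma=25/3$; then $A_1\ge\frac12-0.92/\ell\ge0.04$ and $A_2\ge10/33$. Young's inequality and $s^2+e_0^2\ge\lambda\|e\|^2$ now give

$$\mathbb E\mathsf V(e^+)\le(1-c/\kappa)\mathsf V(e)+C\bar\epsilon^2/\ell.$$

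Without an intercept, Step 1 gives $\ell(\mathbb E\|e^+\|^2-\|e\|^2)\le-(2-a)s^2+b\bar\epsilon^2$, with the same consequence. Iterating proves (2). □

*Proof of Corollary 2.* Item i follows from (2) and the Borel–Cantelli lemma.

Under the logarithmic moment condition, $\sum_{k\ge0}\rho^k\bar\epsilon_{k+1}^2$ is almost surely finite, and it stochastically dominates the sum in (2). This gives boundedness in probability. The bound on the $p$-th moment follows from the conditional Jensen inequality and the subadditivity of $u\mapsto u^{p/2}$.

For Item iii, (8) gives $e'^{t+1}=e'^t-R'e'^t/\ell+\xi^{t+1}$, where the $\xi^t$ are martingale increments. They are bounded in $L^2$ by Item ii. Thus $\sum_{t<T}e'^t=\ell R'^{-1}\big(e'^0-e'^T+\sum_{t\le T}\xi^t\big)$ has second moment $O(T)$. □

### 5.3 Proof of Theorem 3

For $N\le2$, we have $m_j=\sum_i\alpha_{ij}r_i$. In a Gaussian column, $\alpha_{ij}=1/w_{ij}$ if $|w_{ij}|$ is the largest absolute entry of $w_j$, and $\alpha_{ij}=0$ otherwise. These coefficients are symmetric and satisfy

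$$cu^{-N}\le\mathbb P(|\alpha_{ij}|>u)\le Cu^{-N},\qquad u\ge1.\tag{9}$$

In the intercept column, $\alpha_{ij}=1/N$. Hence $e^{t+1}=M_{t+1}e^t+b_{t+1}$ for i.i.d. pairs $(M_t,b_t)$, with $b_t=0$ when $\epsilon=0$.

Fix a unit vector $e$. Write $Me=e+h$, where $h_j=\ell^{-1}\sum_i\alpha_{ij}r_i$ and $r_i=-\langle e,\overline W^i\rangle$, and set $\xi:=\langle e,h\rangle$. We will prove that

$$\mathbb E\|Me\|^{-1/20}\le\rho:=1-c(\log\ell)/\ell.\tag{10}$$

We use two standard facts. First, a possibly degenerate Gaussian variable $X\not\equiv0$ satisfies $\mathbb P(|X|\le u)\le Cu/\|X\|_{L^2}$. Second, for sums over the Gaussian columns,

$$\operatorname{Var}\Big(\sum_jd_jf(w_j)\Big)\le K\|d\|^2\operatorname{Var}f(w),\tag{11}$$

where $w$ is standard Gaussian. Indeed, the Hermite expansion gives $\operatorname{Cov}(f(w_j),f(w_k))=\sum_{n\ge1}q_nR_{jk}^n$, with $q_n\ge0$ and $\sum_n q_n=\operatorname{Var}f(w)$. By Schur's inequality, each entrywise power of $R$ has operator norm at most $K$.

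**Step 1: $Me$ is rarely small.** Choose $j$ with $|e_j|\ge\ell^{-1/2}$. If column $j$ is Gaussian, then $\|Me\|\le u$ implies $|\ell e_jw_{ij}+r_i|\le\ell u|w_{ij}|$ for some $i$. The Gaussian variable $\ell e_jw_{ij}+r_i$ has $L^2$ norm at least $(\ell-1)|e_j|/\sqrt K\ge c\sqrt\ell$. Splitting according to whether $|w_{ij}|$ exceeds $(\sqrt\ell u)^{-1/2}$ gives

$$\mathbb P(\|Me\|\le u)\le C(\sqrt\ell\,u)^{1/2}.$$

If column $j$ is the intercept, then $(Me)_j$ is Gaussian with mean $(1-1/\ell)e_j$, and the same bound holds. Thus $\mathbb E\|Me\|^{-1/4}\le C\ell^{1/8}$.

**Step 2: $h$ is often large.** For $L\ge1$, let $S:=\sum_j\min(\alpha_{1j}^2,L)$, the sum being over the Gaussian columns. Then $\|h\|^2\ge r_1^2S/\ell^2$, and $|r_1|\ge c$ with probability at least $3/4$. We bound $S$ using (9) and (11).

- For $N=2$, take $L=\ell$. Then $\mathbb E[S]\ge c\ell\log\ell$ and $\operatorname{Var}S\le C\ell^2$.
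- For $N=1$, we have $\mathbb E[S]\ge c\ell\sqrt L$ and $\operatorname{Var}S\le C\ell L^{3/2}$. Take $L$ to be a small constant multiple of $\ell^2$.

By Chebyshev's inequality, $\mathbb P(\|h\|^2\ge D)\ge1/2$ for large $\ell$. Here $D=c(\log\ell)/\ell$ if $N=2$, and $D$ is any sufficiently small constant if $N=1$.

**Step 3: $\xi$ is small.** Let $N=2$, and truncate the $\alpha_{ij}$ at level $\ell^4$. By (11), the truncated part of $\sum_je_j\alpha_{ij}$ has $L^2$ norm at most $C\sqrt{\log\ell}$. By (9), the remainder has $L^{7/4}$ norm at most $C\|e\|_1\ell^{-4/7}\le C$. Hölder's inequality then gives

$$\|\xi\|_{L^{3/2}}\le C\sqrt{\log\ell}/\ell.$$

The symmetry argument of Section 5.2 also gives $\mathbb E[\xi]=-e^\top Re/\ell$.

Let $N=1$. By (9), $\mathbb P(\max_j|\alpha_{1j}|>\ell^2)\le C/\ell$ and $\mathbb E\sum_j|e_j|\min(|\alpha_{1j}|,\ell^2)\le C\sqrt\ell\log\ell$. In addition, $\mathbb P(|r_1|>\ell^{1/8})\le C\ell^{-1/4}$. Markov's inequality yields

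$$\mathbb P(|\xi|>\ell^{-1/8})\le C\ell^{-1/4}\log\ell.$$

**Step 4: proof of (10).** We have $\|Me\|^2\ge1+2\xi+D1_{\|h\|^2\ge D}$, and $(1+u)^{-1/40}\le1-u/40+u^2$ for $u\ge-1/2$. Apply these bounds on $\mathcal A:=\{|\xi|\le1/4\}$. On $\mathcal A^c$, apply Hölder's inequality and Step 1. For large $\ell$, we obtain

$$\mathbb E\|Me\|^{-1/20}\le1-\frac D{160}+2D^2+\left|\mathbb E[\xi1_{\mathcal A}]\right|+8\,\mathbb E[\xi^21_{\mathcal A}]+C\ell^{1/40}\,\mathbb P(\mathcal A^c)^{4/5}.$$

By Step 3, the last three terms are $O(1/\ell)$ if $N=2$ and $o(1)$ if $N=1$, uniformly in $e$. This proves (10).

**Step 5: conclusion.** Let $\Pi_t:=M_t\cdots M_1$. By (10), $\mathbb E\|\Pi_te\|^{-1/20}\le\rho^t$. Hence $\sum_t\rho^{-t/2}\|\Pi_te\|^{-1/20}<\infty$ almost surely, which settles the noiseless case.

In general, $e^t=\Pi_te^0+B_t$, where $B_t$ does not depend on $e^0$. For vectors $x$ and $y\ne0$, there is $u_0$ such that $\|x+uy\|\ge|u-u_0|\,\|y\|$ for all $u$. Integrating along the direction $e$ therefore shows that, for every bounded Borel set $\mathcal K$,

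$$\int_{\mathcal K}\mathbb E\|e^t\|^{-1/20}\,de^0\le C_{\mathcal K}\,\rho^t.$$

By Fubini's theorem, for almost every $e^0$, $\sum_t\rho^{-t/2}\|e^t\|^{-1/20}<\infty$ almost surely. □

### 5.4 Proof of Theorem 4

Let $Z$ be any random vector whose planar projections satisfy (3), and set $H(x):=\mathbb E|\langle x,Z\rangle|$. Then $H$ is a norm and $c\|x\|\le H(x)\le C\|x\|$. For $x\ne0$, its gradient is $\nabla H(x)=\mathbb E[Z\operatorname{sgn}\langle x,Z\rangle]$. We have $\|\nabla H(x)\|\ge c$, because $\langle\nabla H(x),x\rangle=H(x)$.

Let $a$ be a unit vector and $w:=\langle a,Z\rangle$. Integrating (3) in a plane containing $x$ and $a$ gives

$$\mathbb E\left[(1+|w|)\,1_{|\langle x,Z\rangle|\le b(1+|w|)}\right]\le Cb/\|x\|,\qquad b\ge0.\tag{12}$$

Since $|p+q|\le|p|+q\operatorname{sgn}p+2|q|1_{|p|\le|q|}$, it follows that

$$H(x+ua)\le H(x)+u\langle\nabla H(x),a\rangle+Cu^2/\|x\|.\tag{13}$$

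**Lemma 9.** *Let $u^\star$ minimize $u\mapsto H(x+ua)$, and set $x^\star:=x+u^\star a$. Let $Z_1,\dots,Z_N$ be i.i.d. copies of $Z$, with $N\ge32$, and let $\epsilon_1,\dots,\epsilon_N\in[-\bar\epsilon,\bar\epsilon]$ be deterministic. Set $m:=\mathsf m\big((\epsilon_i-\langle x,Z_i\rangle)_i,(\langle a,Z_i\rangle)_i\big)$.*

*i) $\|m-u^\star\|_{L^8}\le C(\|x^\star\|+\bar\epsilon)$.*

*ii) There is $C_0=C_0(K)$ such that, if $C_0\bar\epsilon\le\|x^\star\|$, then $D:=(|m-u^\star|-C_0\bar\epsilon)_+$ satisfies*

$$\mathbb P(D>b\|x^\star\|)\le2e^{-cNb^2}\quad(0<b\le1),\qquad\|D\|_{L^4}\le C\|x^\star\|/\sqrt N.$$

*Proof.* By (M1), we may assume that $u^\star=0$ and $x=x^\star$. Set $w_i:=\langle a,Z_i\rangle$. The arithmetic–geometric mean inequality and Jensen's inequality give

$$\mathbb E\Big(N^{-1}\sum_i|w_i|\Big)^{-16}\le\left(\mathbb E|w|^{-16/N}\right)^N\le\left(\mathbb E|w|^{-1/2}\right)^{32}\le C.$$

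Item i follows from (M2) and the Cauchy–Schwarz inequality. It implies Item ii when $x=0$, so we may now assume that $\|x\|=1$.

By minimality, $\|x+ua\|\ge cH(x+ua)\ge cH(x)\ge c$ for all $u$. The angle between $x$ and the line $\mathbb Ra$ is thus bounded below, and $(\langle x,Z\rangle,w)$ has density at least $c$ on $[-c,c]^2$. Since $\langle\nabla H(x),a\rangle=0$, for $0<u\le2$ we obtain

$$\langle\nabla H(x+ua),a\rangle=\mathbb E\left[w\left(\operatorname{sgn}\langle x+ua,Z\rangle-\operatorname{sgn}\langle x,Z\rangle\right)\right]\ge2\,\mathbb E\left[w1_{-uw<\langle x,Z\rangle<0}\right]\ge cu.$$

Take $u=C_0\bar\epsilon+b$. By (M3), $m>u$ implies $\sum_iw_i\operatorname{sgn}(\langle x+ua,Z_i\rangle-\epsilon_i)\le0$. The summands are independent and uniformly subexponential. By (12), each has mean at least $cu-C\bar\epsilon$, which is at least $cb$ if $C_0$ is large. Bernstein's inequality gives $\mathbb P(m>u)\le e^{-cNb^2}$. Replacing $a$ with $-a$ bounds the other tail. Finally,

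$$\mathbb E[D^4]\le\int_0^18b^3e^{-cNb^2}\,db+\|D\|_{L^8}^4\,\mathbb P(D>1)^{1/2}\le C/N^2.\qquad\square$$

*Proof of Theorem 4.* Condition on $\mathcal E$ and $e$. Write $\overline W_j=\langle a_j,Z\rangle$, where the unit vectors $a_j$ are the columns of $R^{1/2}$, and set $x:=\sum_je_ja_j$. Then

$$x^+=\frac1\ell\sum_j(x+m_ja_j).\tag{14}$$

Let $x_j^\star$ minimize $H$ on $x+\mathbb Ra_j$. We claim that

$$\mathbb EH(x+m_ja_j)\le(1+C/N)H(x_j^\star)+C\bar\epsilon.$$

If $\|x_j^\star\|\le C_0\bar\epsilon$, this follows from Lemma 9-i and the Lipschitz property of $H$. Otherwise, the Lipschitz property and (13) at $x_j^\star$ give $H(x+m_ja_j)\le H(x_j^\star)+C\bar\epsilon+CD^2/\|x_j^\star\|$, and Lemma 9-ii applies.

For $x\neq 0$, minimizing (13) over $u$ gives $H(x_j^\star)\le H(x)\left(1-c\langle\nabla H(x),a_j\rangle^2\right)$. Moreover, $\sum_j\langle\nabla H(x),a_j\rangle^2\ge c\lambda$. By (14) and the convexity of $H$,

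$$\mathbb EH(x^+)\le(1+C/N)(1-c/\kappa)H(x)+C\bar\epsilon.$$

This also holds for $x=0$. When $N/\kappa$ is large enough, iterating proves the theorem. □

### 5.5 Proof of Theorem 5

We first fix $\eta$ small and then take $N$ large. The constants $c,C,c_0,C_1$ depend on neither. The law (4) satisfies (3) with a universal $K$.

Write $x:=\sum_je_ja_j=(y,s)\in\mathbb R^2\times\mathbb R$. The recursion (14) holds, and it commutes with multiplication of $x$ by any nonzero scalar. We will show that a corrected version of $\log\|x\|$ has positive drift on the cone

$$\mathcal C:=\{x\ne0:\|y\|\le|s|\},$$

and that the chain spends an exponentially small fraction of its time outside $\mathcal C$.

**Step 1: one-step estimates.** Let $\mathbb E_0$ denote expectation under $\phi$. Integrating over $V$ and using $\mathbb E_0[U\chi(U)]=0$, we find

$$\nabla_yH(x)=\sqrt{\frac2\pi}\frac y{\|x\|}-\eta\operatorname{sgn}(s)\,\mathbb E_0\left[U\chi(U)1_{|sV|\le|\langle y,U\rangle|}\right],\qquad\partial_sH(x)=\sqrt{\frac2\pi}\frac s{\|x\|}+O(\eta).\tag{15}$$

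The expectation in (15) has norm at most $C\|y\|/\|x\|$.

Let $x_j^\star=x+u_j^\star a_j$ be as in Lemma 9, so that $\|x_j^\star\|\le C\|x\|$. Either $x_j^\star=0$ or $\langle\nabla H(x_j^\star),a_j\rangle=0$. In both cases, (15) gives

$$|u_j^\star+\langle x,a_j\rangle|=|\langle x_j^\star,a_j\rangle|\le C\eta\left(\|y\|+|u_j^\star|+\delta\|x\|\right).$$

Since $|\langle x,a_j\rangle|\le\|y\|+\delta\|x\|$, the term $|u_j^\star|$ on the right can be absorbed. Set $\Delta:=\max_j|m_j+\langle x,a_j\rangle|$ and $\Delta':=\max_j|m_j-u_j^\star|$. By Lemma 9 with $\bar\epsilon=0$, for $0<b\le1$,

$$\Delta\le C\eta(\|y\|+\delta\|x\|)+\Delta',\qquad\mathbb P(\Delta'>b\|x\|)\le6e^{-cNb^2},\qquad\|\Delta'\|_{L^4}\le C\sigma\|x\|.\tag{16}$$

By (14) and the value of $\sum_ja_ja_j^\top$,

$$\left\|y^+-\tfrac{1+\delta^2}2\,y\right\|\le\Delta,\qquad\left|s^+-(1-\delta^2)s\right|\le\delta\Delta.\tag{17}$$

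For $x\in\mathcal C$, the event $\mathcal G:=\{\Delta\le|s|/4\}$ therefore implies $x^+\in\mathcal C$, and

$$\mathbb P(\mathcal G^c)\le6e^{-c_0N}.\tag{18}$$

**Step 2: logarithmic increments.** We claim that, for all $x\ne0$,

$$\left\|\log(\|x^+\|/\|x\|)\right\|_{L^2}\le C\log N.\tag{19}$$

Take $\|x\|=1$. The positive part of the logarithm is controlled by (16). For the negative part, choose $j$ with $|e_j|\ge1/3$. Since $\lambda\ge\delta^2$, we have $\|x^+\|\ge\delta|e_j+m_j/3|$, and the vector $x':=3e_ja_j-x$ has norm at least $2\delta/3$.

Almost surely, the weighted median equals one of the $N$ ratios, so that $3e_j+m_j=\langle x',Z_i\rangle/\langle a_j,Z_i\rangle$ for some $i$. A union bound and (12) give $\mathbb P(\|x^+\|\le u)\le CNu/\delta^2$. This proves (19). In particular, the chain almost surely never reaches $0$.

**Step 3: the limiting transition near the axis.** Define

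$$P(y):=\tfrac12\mathbb E_0\left[\langle y,U\rangle|\langle y,U\rangle|\chi(U)\right]=\frac4{15\pi}\,\frac{y_1^3-3y_1y_2^2}{\|y\|}.$$

The equality follows in polar coordinates from $\int_{-\pi/2}^{\pi/2}\cos^2\beta\cos3\beta\,d\beta=4/15$. The function $P$ is invariant under rotation by $2\pi/3$. Its gradient is positively homogeneous of degree one and Lipschitz. Since $\mathbb P(|V|\le u)=\sqrt{2/\pi}\,u+O(u^3)$, (15) gives

$$\nabla_yH(y,1)=\sqrt{2/\pi}\,\left(y-\eta\nabla P(y)\right)+O(\|y\|^3).\tag{20}$$

Also, $\nabla H$ is continuous away from $0$ and positively homogeneous of degree zero, and $\partial_sH(0,1)=\mathbb E|V|=\sqrt{2/\pi}$.

Let $N\to\infty$ and $x=(\sigma z_N,1)$, with $z_N\to z$. By (M3), $m_j/\sigma$ is a point of sign change of the nondecreasing function

$$S_j(u):=N^{-1/2}\sum_i\langle a_j,Z_i\rangle\operatorname{sgn}\langle x+\sigma ua_j,Z_i\rangle.$$

For fixed $u$, each summand converges in $L^2$ to $\langle n_j,U_i\rangle\operatorname{sgn}V_i$, which is centered. Hence

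$$S_j(u)=\mathbb E[S_j(u)]-\langle G_N,n_j\rangle+o_{\mathbb P}(1),$$

where $G_N:=-N^{-1/2}\sum_iU_i\operatorname{sgn}V_i$ converges in law to $G\sim\mathcal N(0,I_2)$. By (5) and (20),

$$\mathbb E[S_j(u)]\to u+\langle z-\eta\nabla P(z+un_j),n_j\rangle+\eta^2.$$

For small $\eta$, this limit is an increasing homeomorphism of $\mathbb R$. By monotonicity, $(m_j/\sigma)_j$ converges jointly in law to the unique solution $(\mu_j)_j$ of

$$\mu_j=\langle G-z,n_j\rangle+\eta\langle\nabla P(z+\mu_jn_j),n_j\rangle-\eta^2.\tag{21}$$

The first and second moments converge as well, by the $L^4$ bound in (16).

**Step 4: the limiting drift is positive.** Let $\varrho:=1+\|z\|+\|G\|$. By (21), $\mu_j=\langle G-z,n_j\rangle+O(\eta\varrho)$. Recall that $\sum_jn_j=0$ and $\sum_jn_jn_j^\top=\frac32I_2$. Thus

$$z^+:=z+\tfrac13\sum_j\mu_jn_j=\tfrac12(z+G)+O(\eta\varrho).$$

With $q:=\|z\|^2/2-1/3$, this gives

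$$\|z\|^2-\mathbb E\|z^+\|^2\ge\tfrac32q-C\eta(1+\|z\|^2).\tag{22}$$

Let $n_j^\perp$ be $n_j$ rotated by $\pi/2$. Summing (21) over $j$ and using the invariance of $P$,

$$\sum_j\mu_j=\eta\sum_j\partial_1P\left(\langle G,n_j\rangle,\langle z,n_j^\perp\rangle\right)+O(\eta^2\varrho).$$

Gaussian integration by parts gives $\mathbb E[\partial_1P(G_1,b)]=\mathbb E[G_1P(G_1,b)]=k(b^2)$, where

$$k(u):=\frac4{15\pi}\,\mathbb E\left[G_1^2\left(\frac{4G_1^2}{\sqrt{G_1^2+u}}-3\sqrt{G_1^2+u}\right)\right].$$

The function $k$ is convex and decreasing. Moreover,

$$k_0:=k(1/3)=\frac4{15\pi}\operatorname{Cov}\left(G_1^2,\ \frac{G_1^2}{\sqrt{G_1^2+1/3}}\right)>0,$$

because both arguments are strictly increasing functions of $G_1^2$. Set $k_1:=-k'(1/3)>0$. Bound $k$ from below by its tangent at $1/3$, and use $\frac13\sum_j\langle z,n_j^\perp\rangle^2=\|z\|^2/2$. We obtain

$$\tfrac13\sum_j\mathbb E[\mu_j]\ge\eta(k_0-k_1q)-C\eta^2(1+\|z\|).\tag{23}$$

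Now choose $\gamma:=\frac23\eta^3(k_0+k_1)$. By (22) and (23), for small $\eta$ and every $z$,

$$\frac{\eta^2}3\sum_j\mathbb E[\mu_j]+\gamma\left(\|z\|^2-\mathbb E\|z^+\|^2\right)\ge\eta^3k_0(1+q)-C\eta^4(1+\|z\|^2)\ge\frac{\eta^3k_0}2.\tag{24}$$

**Step 5: the drift on the whole cone.** Define

$$\Phi(x):=\log\max(|s|,\|y\|)-\gamma\min(\|y\|^2/s^2,1).$$

It differs from $\log\|x\|$ by a bounded function. We claim that, for large $N$,

$$\mathbb E\Phi(x^+)-\Phi(x)\ge\Gamma:=\eta^3k_0\sigma^2/4,\qquad x\in\mathcal C.\tag{25}$$

By homogeneity, take $x=(y,1)$ with $y=\sigma z$. On $\mathcal G$, the $m_j$ are bounded, $x^+\in\mathcal C$, and $s^+=1+\frac\delta3\sum_jm_j$. Hence, on $\mathcal G$,

$$\Phi(x^+)\ge\frac\delta3\sum_jm_j-\gamma\|y^+\|^2-C\delta\Big(\|y\|^2+\max_jm_j^2\Big).$$

By (16), (18), (19) and the Cauchy–Schwarz inequality, the event $\mathcal G^c$ contributes $o(\sigma^2)$ to the expectation of either side. By (16) and (17),

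$$\|m_j/\sigma\|_{L^2}\le C(1+\|z\|),\qquad\left(\mathbb E\|y^+/\sigma\|^2\right)^{1/2}\le0.6\|z\|+C.\tag{26}$$

Therefore, with $o(1)$ uniform over $\|z\|\le1/\sigma$,

$$\frac{\mathbb E\Phi(x^+)-\Phi(x)}{\sigma^2}\ge\frac{\eta^2}3\sum_j\mathbb E\left[\frac{m_j}\sigma\right]+\gamma\left(\|z\|^2-\mathbb E\left\|\frac{y^+}\sigma\right\|^2\right)-o(1)(1+\|z\|^2).$$

By (26), the right-hand side is at least $\gamma\|z\|^2/2-C(1+\|z\|)$ for large $N$. If (25) failed along a sequence $N\to\infty$, the corresponding points $z_N$ would thus be bounded. Along a convergent subsequence, Step 3 would then contradict (24). This proves (25).

**Step 6: returning to the cone.** For $x\notin\mathcal C$, (16) shows that $\Delta\le C_1\eta\|y\|$ with probability at least $1-6e^{-c\eta^2N}$. Define the larger cone

$$\mathcal C':=\{x\ne0:|s|\ge20C_1\eta\delta\|y\|\}.$$

If $x\in\mathcal C'\setminus\mathcal C$ and $\Delta\le C_1\eta\|y\|$, then (17) gives $\|y^+\|\le0.6\|y\|$ and $|s^+|\ge0.9|s|$. The ratio $|s|/\|y\|$ is thus multiplied by at least $3/2$. For large $N$, a chain started in $\mathcal C'$ consequently reaches $\mathcal C$ within $N$ steps with probability at least $1/2$.

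Now let $x\notin\mathcal C'$, normalized so that $\|y\|=1$; then $|s|<20C_1\eta\delta\le\delta$. Choose $i$ with $|\langle y,n_i\rangle|\ge1/2$, and set $\tau:=\sqrt\eta$. Let $Q$ be the centered Gaussian law with covariance $\Sigma:=\operatorname{diag}(I_2+\tau n_in_i^\top,1)$. It satisfies (3) with a universal $K$. Under $Q$, the population minimizers of Lemma 9 are $u_j^\star=-\langle x,\Sigma a_j\rangle/\langle a_j,\Sigma a_j\rangle$, and

$$\sum_ju_j^\star=\tau\sum_j\langle y,n_j\rangle\langle n_i,n_j\rangle^2+O(\tau^2+\delta)=\tfrac34\tau\langle y,n_i\rangle+O(\tau^2+\delta).$$

By Lemma 9, the event

$$\mathcal B:=\Big\{\big|\textstyle\sum_jm_j\big|\ge\tau/4,\ \max_j|m_j|\le2\Big\}$$

has $Q^{\otimes N}$-probability at least $1/2$ for large $N$. On $\mathcal B$, we have $|s^+|\ge\delta\sqrt\eta/12-20C_1\eta\delta$ and $\|y^+\|\le3$. Hence $x^+\in\mathcal C'$ if $\eta$ is small.

The Kullback–Leibler divergence of $Q$ from the law (4) is at most $C\tau^2-\log(1-\eta)\le C\eta$. The data processing inequality gives

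$$Q^{\otimes N}(\mathcal B)\,\log\frac1{\mathbb P(\mathcal B)}\le C\eta N+\log2,$$

so that $\mathbb P(\mathcal B)\ge\frac14e^{-C\eta N}$. From every $x\ne0$, the expected hitting time of $\mathcal C$ is therefore at most

$$8(N+1)e^{C\eta N}\le e^{c_0N/2},\tag{27}$$

for small $\eta$ and large $N$.

**Step 7: conclusion.** By (18), the expected number of excursions outside $\mathcal C$ that begin before time $T$ is at most $1+6Te^{-c_0N}$. By (27) and the strong Markov property, each has expected length at most $e^{c_0N/2}$. Using (25) inside the cone and (19) outside it, we get

$$\mathbb E\Phi(x^T)-\Phi(x^0)\ge\Gamma T-C(\log N)\,e^{c_0N/2}\left(1+6Te^{-c_0N}\right).$$

Fix $N$ large and then $T$ large. The right-hand side is at least $\Gamma T/2$, uniformly in $x^0\ne0$.

By (19), the increments of $\Phi$ over blocks of length $T$ have uniformly bounded conditional second moments. The strong law for martingales gives $\liminf_n\Phi(x^{nT})/(nT)\ge\Gamma/2$ almost surely. By (19) and the Borel–Cantelli lemma, $\Phi(x^{t+1})-\Phi(x^t)=o(t)$ almost surely, so the bound extends to the whole sequence. Finally, $\Phi(x^t)-\log\|e^t\|$ is bounded and $\Gamma=\pi k_0\eta^3/(8N)$. □

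## 6 Conclusion

For LAD regression with Gaussian covariates, `SAM2` needs neither a compact parameter set nor growing batches to be stable. Three samples per iteration suffice, and no smaller number works in all dimensions. The reason is an exact symmetry that makes each slope update unbiased. An arbitrarily small relative perturbation of the design density can break this symmetry. The worst-case critical batch size then becomes proportional to the condition number, so stability observed in Gaussian simulations need not carry over to collinear non-Gaussian data.

Three limitations remain. The dimension $\ell_0$ in Theorem 3 is not explicit, so that theorem does not certify the explosion observed by Fort et al. (2024) at $\ell=11$. Theorem 5 uses noiseless responses and a density with a jump, and we have not determined the sharp order for smooth or log-concave designs. Quantile levels other than $1/2$ are not treated.
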